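\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Survival Is Enough: A Short Proof of the Variance Bound for Resampling-Based Rollouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling-based model predictive control (MPC) loses accuracy over long horizons because few rollouts satisfy every constraint. Yin, So, Yu, Fan and Tsiotras quantified how resampling repairs this. In their model problem, with $N$ samples and horizon $K$, the variance of the estimated control is of order $2^K/N$ without resampling and $O((1-2^{-N})^{-K})$ with it. Their proof takes several pages and tracks the correlations that resampling creates. We prove the same theorem in a few lines without examining any correlation. The estimator vanishes outside an event of probability $\rho=(1-2^{-N})^{K-1}$ and lies in $[0,2/\rho]$, so its variance is at most $4/\rho$. This holds however the replacement samples are chosen. Two supplementary results recover unbiasedness, improve the original constants, and show that the exponential rate is exact.
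\end{abstract}

\section{Introduction}

A sampling-based MPC controller such as MPPI \cite{mppi} draws random control sequences, simulates them, and returns a weighted average. Under hard constraints an unsafe rollout has weight zero, and the share of useful samples can decay exponentially with the horizon. Resampling-based rollouts (RBR), introduced by Yin et al.\ \cite{yin}, counter this by restarting each failed sample from a surviving one.

The main theoretical support for RBR is the variance comparison in \cite[Theorem 4]{yin}. Its apparent difficulty is that resampled rollouts share ancestors and are therefore dependent. The proof in \cite[Appendix D4]{yin} confronts this dependence directly. It computes the mean, expands the second moment over pairs of samples, separates the last timestep from the others, and distinguishes pairs with and without a common ancestor. It also uses a separate theorem on the law of a rewired sample, and ends with the law of total variance.

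We show that all of these steps can be dropped. The claimed bound follows from the range of the estimator and the probability that the population survives, and neither depends on who copies whom.

\noindent\textbf{Contributions.}
\begin{itemize}
\item We give a short, self-contained proof of both claims of \cite[Theorem 4]{yin}, for the same estimator, all $N$ and $K$, and every resampling rule (Theorem~\ref{thm:main}).
\item The original proof also yields unbiasedness and an explicit constant. We obtain both from one conditioning, with a bound that is never larger (Theorem~\ref{thm:mean}).
\item We show that the base of the exponential cannot be improved, and that uniform rewiring has variance at most $K/N$ when $K\le 2^{N-1}$ (Theorem~\ref{thm:sharp}).
\end{itemize}
The first item does not rely on the other two.

\section{Related Work}

\noindent\textbf{Resampling in Sampling-based MPC.}
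The closest work is \cite{yin}, which contains the only earlier proof of the theorem that we know. The model and the estimator come from there. So do the survival event, its probability, and the fact that the estimator vanishes without survival. Our observation is that these facts and a pointwise bound already finish the proof (Table~\ref{tab:proofs}). RBR has since been applied to contingency planning \cite{scramppi}, and resampling within the horizon is one component of the sequential Monte Carlo formulation of MPC in \cite{garrett}.

\noindent\textbf{Finite-Sample Analysis.}
Error bounds for MPPI are given in \cite{fiedler,lei}. Beaudin et al.\ \cite{beaudin} show how selecting prefixes at intermediate times lowers the number of samples needed to hit a near-optimal sequence. These results concern other estimators or other measures of error.

\noindent\textbf{Variance of Particle Methods.}
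Extinction is a familiar feature of particle filters with indicator weights \cite{alive}. Expressing a second moment through the merging of two ancestral lines is also standard \cite{cerou,leewhiteley}, and we borrow that idea for Theorem~\ref{thm:sharp}. Bounding a variance through the range of the variable is classical. In particular, the last step of Theorem~\ref{thm:mean} is an instance of the Bhatia--Davis inequality \cite{bhatia}. No cited result is assumed in our proofs.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of the resampling bound.}
\label{tab:proofs}
\begin{tabular}{lcc}
\toprule
Ingredient & \cite{yin} & Theorem~\ref{thm:main} \\
\midrule
Probability of survival & yes & yes \\
Range of the estimator & no & yes \\
Mean of the estimator & yes & no \\
Law of a rewired sample & yes & no \\
Pair moments and common ancestors & yes & no \\
Separate case for the last timestep & yes & no \\
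Law of total variance & yes & no \\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

We use the setting of \cite[Theorem 4]{yin}. Fix integers $N,K\ge1$. Timesteps are indexed by $0,\dots,K-1$.

\subsection{The Model Problem}

Controls take values in $\mathcal{U}=[-1,1]$. A control sequence, or a prefix of one, is \emph{safe} if all its entries are nonnegative. The target distribution $p(\vu\mid o=1)$ is uniform on $[0,1]^K$. The optimal control is its mean, which has every coordinate equal to $1/2$.

The raw samples $\vu^1,\dots,\vu^N$ are drawn independently from the density $r=2^{-K}$ on $[-1,1]^K$. Thus the $NK$ entries $u^i_k$ are independent and uniform on $[-1,1]$. The importance weight $p/r$ is $2^K$ on safe sequences and zero elsewhere, so the estimator without resampling is
\begin{equation}\label{eq:plain}
\hat v_k=\frac1N\sum_{i=1}^N 2^K\,\ind{\vu^i\in[0,1]^K}\,u^i_k .
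\end{equation}

\subsection{Resampling-Based Rollouts (RBR)}

For $\ell=0,\dots,K-2$ in turn, let $S_\ell$ be the set of samples whose current entries $0,\dots,\ell$ form a safe prefix. If $S_\ell$ is nonempty, a \emph{resampling rule} picks a parent $a_\ell(i)\in S_\ell$ for each sample $i$. Each sample takes over entries $0,\dots,\ell$ of its parent and keeps its own later entries. If $S_\ell$ is empty, nothing changes and we set $a_\ell(i)=i$. The last timestep is not resampled.

The outputs $\tilde\vu^1,\dots,\tilde\vu^N$ therefore satisfy
\begin{equation}\label{eq:copy}
\tilde u^i_k=u^{A_k(i)}_k,\qquad A_k=a_k\circ\dots\circ a_{K-2},
\end{equation}
where $A_{K-1}$ is the identity. In words, \emph{every output control is a copy of a raw control from the same timestep}.

The estimator with resampling is
\begin{equation}\label{eq:rbr}
\tilde v_k=\frac{2}{\rho N}\sum_{i=1}^N\ind{\tilde\vu^i\in[0,1]^K}\,\tilde u^i_k,
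\quad \rho=(1-2^{-N})^{K-1}.
\end{equation}
This is the quantity called $\hat v_{k,\mathrm{resample}}$ in \cite[Theorem 4]{yin} and defined in \cite[Appendix D4]{yin}.

\section{Variance of Resampling-Based Rollouts}

\subsection{Bounding the Variance Using Survival Alone}

\begin{theorem}[{\cite[Theorem 4]{yin}}]\label{thm:main}
For all $N,K\ge1$ and $0\le k\le K-1$,
\begin{equation}\label{eq:claim1}
\Var[\hat v_k]=\frac1N\Big(\frac{2^K}{3}-\frac14\Big).
\end{equation}
For every resampling rule, $\Var[\tilde v_k]\le 4/\rho$. In particular,
\begin{equation}\label{eq:claim2}
\Var[\tilde v_k]=O\Big((1-2^{-N})^{-K}+(1-2^{-N})^{K}\Big)
\end{equation}
with an absolute implied constant.
\end{theorem}

\begin{proof}
A raw sample is safe with probability $2^{-K}$, and given that it is safe, its $k$th entry is uniform on $[0,1]$. The $N$ independent summands in \eqref{eq:plain} thus have mean $1/2$ and second moment $2^K/3$. This gives \eqref{eq:claim1}.

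Let $\cE$ be the event that, for each $\ell=0,\dots,K-2$, at least one of the raw controls $u^1_\ell,\dots,u^N_\ell$ is nonnegative. By independence, $\Prob(\cE)=(1-2^{-N})^{K-1}=\rho$. If $\cE$ fails, all raw controls at some timestep are negative, so by \eqref{eq:copy} no output is safe and $\tilde v_k=0$. Since every summand in \eqref{eq:rbr} lies in $[0,1]$,
\begin{equation}\label{eq:range}
0\le\tilde v_k\le\frac2\rho\,\ind{\cE}.
\end{equation}
Therefore
\[
\Var[\tilde v_k]\le\E[\tilde v_k^2]\le\frac4{\rho^2}\,\Prob(\cE)=\frac4\rho\le\frac{4}{(1-2^{-N})^{K}}.\qedhere
\]
\end{proof}

This completes the proof of the theorem of \cite{yin}. The rest of the section concerns facts beyond its statement.

\begin{remark}[Self-normalized weights]
The controller implemented in \cite{yin} divides by the sum of the weights instead of the constant in \eqref{eq:rbr}. That version also obeys \eqref{eq:claim2}. With any fallback control in $\mathcal{U}$ when all weights vanish, each coordinate lies in $[-1,1]$ and so has variance at most $1$.
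\end{remark}

\subsection{Recovering Unbiasedness and the Explicit Constant}

Unbiasedness requires a condition on the rule, since a rule could favor parents with large controls. Call a rule \emph{sign-based} if the maps $a_\ell$ depend only on the signs of the raw controls and on a random seed independent of those controls. Both rules described in \cite{yin} are sign-based. One is systematic resampling with weights in $\{0,1\}$. The other is \emph{uniform rewiring}, in which each member of $S_\ell$ is its own parent and the other samples choose parents independently and uniformly from $S_\ell$.

\begin{theorem}\label{thm:mean}
For every sign-based rule,
\[
\E[\tilde v_k]=\frac12,\qquad \Var[\tilde v_k]\le\frac1\rho-\frac14 .
\]
\end{theorem}

\begin{proof}
Let $T=\{i:u^i_{K-1}\ge0\}$. Its size $M$ is $\mathrm{Binomial}(N,1/2)$ and is independent of $\cE$. On $\cE$, induction on $\ell$ shows that $S_\ell=\{i:u^i_\ell\ge0\}\neq\emptyset$ and that all prefixes are safe after step $\ell$. The safe outputs are then exactly those indexed by $T$, so
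\begin{equation}\label{eq:rep}
\tilde v_k=\frac{2\,\ind{\cE}}{\rho N}\sum_{i\in T}\big|u^{A_k(i)}_k\big| .
\end{equation}
Let $\cG$ be the $\sigma$-field generated by the signs and the seed. It determines $\cE$, $T$ and $A_k$. Given $\cG$, the magnitudes $|u^j_k|$ are still independent and uniform on $[0,1]$. Hence $\E[\tilde v_k\mid\cG]=\ind{\cE}M/(\rho N)$, whose mean is $1/2$. Finally, \eqref{eq:range} gives $\E[\tilde v_k^2]\le(2/\rho)\,\E[\tilde v_k]=1/\rho$.
\end{proof}

For comparison, the explicit bound at the end of \cite[Appendix D4]{yin} is
\[
\frac{5}{4\rho}+\frac\rho4-\frac34=\Big(\frac1\rho-\frac14\Big)+\frac{(1-\rho)^2}{4\rho}.
\]
Theorem~\ref{thm:mean} matches it for $K=1$ and is strictly smaller for $K\ge2$.

\subsection{Sharpness of the Bound}

The next result explains why the correlations could be ignored. Their whole contribution to the variance is the term $D_k/\rho$ below, which is less than $1/(12\rho)$.

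\begin{theorem}\label{thm:sharp}
For every sign-based rule,
\begin{equation}\label{eq:exact}
\Var[\tilde v_k]=\frac{1}{\rho}\Big(\frac{1-\rho}{4}+\frac{5}{12N}+D_k\Big),
\end{equation}
where $0\le D_k\le (N-1)/(12N)$ and $D_{K-1}=0$. Under uniform rewiring we also have $D_k\le(K-1-k)/(3N)$, and $\Var[\tilde v_k]\le K/N$ whenever $K\le2^{N-1}$.
\end{theorem}

We prove this in the Appendix. By \eqref{eq:exact}, the variance exceeds $(\rho^{-1}-1)/4$, so the base $(1-2^{-N})^{-1}$ in \eqref{eq:claim2} is optimal for every $N$. As a check, resampling does nothing when $N=1$ or $K=1$, and in both cases \eqref{eq:exact} reduces to \eqref{eq:claim1}.

\section{Limitations}

Like the theorem it proves, our argument concerns a model problem in which the chance of a safe step does not depend on the current safe state. For general dynamics, the survival probability depends on the parents chosen and is usually unknown, so the normalization in \eqref{eq:rbr} is unavailable. We make no claim about that setting or about closed-loop safety. Also, neither the original bound nor those of Theorems~\ref{thm:main} and~\ref{thm:mean} tend to zero as $N$ grows. The decay in Theorem~\ref{thm:sharp} does use information about common ancestors.

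\section{Conclusion}

The variance bound for RBR rests on one property of resampling: it copies controls within a timestep and never creates new ones. The estimator is therefore supported on an event of probability $\rho$, where it is at most $2/\rho$. This proves the bound for every resampling rule, at the exponential rate that the usual rules attain.

\onecolumn
\appendices
\section{Proof of Theorem~\ref{thm:sharp}}

We keep the notation $T$, $M$ and $\cG$ from the proof of Theorem~\ref{thm:mean}.

\subsection{The Variance Identity}

Let $C_k$ count the ordered pairs of distinct $i,j\in T$ with $A_k(i)=A_k(j)$. Given $\cG$, a product of two terms of the sum in \eqref{eq:rep} has mean $1/3=1/4+1/12$ if they are the same raw control, and mean $1/4$ otherwise. Hence
\[
\E[\tilde v_k^2\mid\cG]=\frac{4\,\ind{\cE}}{\rho^2N^2}\Big(\frac{M^2}{4}+\frac{M+C_k}{12}\Big).
\]
The variable $M$ is independent of $\cE$, with $\E[M]=N/2$ and $\E[M^2]=N(N+1)/4$. Taking expectations gives
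\[
\E[\tilde v_k^2]=\frac1\rho\Big(\frac14+\frac5{12N}+D_k\Big),
\qquad D_k:=\frac{\E[C_k\mid\cE]}{3N^2}.
\]
Subtracting the squared mean $1/4$ yields \eqref{eq:exact}. Since $0\le C_k\le M(M-1)$ and $\E[M(M-1)]=N(N-1)/4$, we have $0\le D_k\le(N-1)/(12N)$. Since $A_{K-1}$ is the identity, $D_{K-1}=0$.

A reader comparing with the case $k=K-1$ of \cite[Appendix D4]{yin} will find the cross moment $(\E[\ind{u\ge0}\,u])^2=1/16$ entered there as $1/4$. This only enlarges the upper bound obtained there.

\subsection{Uniform Rewiring}

Condition on a pattern of signs for which $\cE$ holds, and put $m_\ell=|S_\ell|\ge1$. The maps $a_\ell$ are then independent. Two distinct samples have the same parent at step $\ell$ with probability $0$ if both belong to $S_\ell$, and with probability $1/m_\ell$ otherwise.

If $i\neq j$ and $A_k(i)=A_k(j)$, then for some $\ell\in\{k,\dots,K-2\}$ the indices $A_{\ell+1}(i)$ and $A_{\ell+1}(j)$ are distinct and have the same image under $a_\ell$. As $A_{\ell+1}$ is independent of $a_\ell$, a union bound gives
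\[
\E[C_k\mid\text{signs}]\le M(M-1)\sum_{\ell=k}^{K-2}\frac1{m_\ell}.
\]
Given $\cE$, each $m_\ell$ is independent of $M$ and is distributed as $B\sim\mathrm{Binomial}(N,1/2)$ conditioned on $B\ge1$. This conditioning removes only the largest value of $2/(B+1)$, so
\[
\E\Big[\frac1B\Bigm|B\ge1\Big]
\le\E\Big[\frac2{B+1}\Bigm|B\ge1\Big]
\le\E\Big[\frac2{B+1}\Big]
=\frac{2^{1-N}}{N+1}\sum_{b=0}^N\binom{N+1}{b+1}
\le\frac4{N+1}.
\]
It follows that
\[
D_k\le\frac1{3N^2}\cdot\frac{N(N-1)}4\cdot\frac{4(K-1-k)}{N+1}\le\frac{K-1-k}{3N}.
\]

Finally, suppose that $K\le2^{N-1}$. Bernoulli's inequality gives $1-\rho\le(K-1)2^{-N}$. Thus $\rho\ge1/2$, and $1-\rho\le(K-1)/(2N)$ because $2^N\ge2N$. Substituting in \eqref{eq:exact},
\[
\Var[\tilde v_k]\le2\Big(\frac{K-1}{8N}+\frac5{12N}+\frac{K-1}{3N}\Big)=\frac{11K-1}{12N}\le\frac KN .
\]
This completes the proof. \qed

\end{document}
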